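\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon_{n,q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Cross-conformal prediction with arbitrary training sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-conformal prediction \citep{vovk2015}, the jackknife+ and rolling conformal prediction all compare each training point with the test point through a model that has seen neither. Each has coverage of roughly $1-2\alpha$ or more, by an argument tied to its particular training sets. In this work, we show that the choice of training sets is immaterial. If the $n$ points are scored by symmetric algorithms fitted on \emph{arbitrary} subsets that omit them, the coverage under exchangeability is at least $1-2\alpha-O(\log^6 n/n)$. More generally, the $i$-th model may depend in any way on the points before $i$, and may see the points after $i$ as $q$ unordered batches. The coverage is then at least $1-2\alpha-O((q+\log^6 n)/n)$. The term $q/n$ is optimal even for iid data, so the factor of two survives at all levels exactly when $q=o(n)$. Without any restriction, leaving the point out is not enough: the miscoverage can reach $1/4$ at every level $\alpha\ge 1/(n+1)$. The upper bound rests on a new eigenvalue inequality on the symmetric group.
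\end{abstract}

\section{Introduction}
Conformal prediction turns the output of a learning algorithm into prediction sets whose coverage is guaranteed under exchangeability alone \citep{vovk2005}. Its split version \citep{papadopoulos2002} uses each observation either for training or for calibration. Several methods use the same observations for both purposes without refitting at the test point. They include cross-conformal prediction \citep{vovk2015}, the jackknife+ and CV+ \citep{barber2021}, and rolling conformal prediction \citep{cheng2026}.

These methods follow one recipe. For each $i$, take a model that was not trained on the $i$-th observation, and check whether that observation is at least as surprising as the candidate test point. Reject the candidate if this happens for too few $i$. The methods also share one guarantee, a miscoverage of at most about $2\alpha$. Their proofs, however, are different: an average of fold-wise p-values, a counting argument for tournaments, an induction over time. Each proof needs a rigid pattern of training sets. None gives a useful bound if, for example, every point is scored by its own model, trained on a different subset of the others.

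It is therefore natural to ask whether the factor of two belongs to these particular patterns or to the recipe itself. In this work, we prove that it belongs to the recipe, as long as the models do not know too much about the order of their training data, and we determine how much is too much. There are three findings.
\begin{enumerate}
\item For symmetric algorithms, every choice of training sets gives miscoverage at most $2\alpha+O(\log^6 n/n)$. The sets may overlap in any way, and the algorithms may be unstable and may differ from point to point.
\item The same holds, with remainder $O((q+\log^6n)/n)$, if each model is arbitrary in the earlier observations and symmetric within $q$ batches of the later ones.
\item A remainder of order $q/n$ does occur for iid data. The worst-case excess over $2\alpha$ thus has exact order $q/n$ throughout the range $\log^6n\le q\le n$.
\end{enumerate}

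Section~\ref{sec:setup} gives the setup and reviews earlier work. Section~\ref{sec:gen} defines the class of methods, and Section~\ref{sec:new} states the results. Their limitations are discussed in Section~\ref{sec:disc}. All proofs are in the appendices.

\section{Problem setup and related work}\label{sec:setup}
Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\in[n+1]:=\{1,\dots,n+1\}$, be exchangeable, with $n\ge2$. We observe $Z_1,\dots,Z_n$ and $X_{n+1}$, and seek a set that contains $Y_{n+1}$. The nominal miscoverage is $\alpha\in(0,1)$, and all probabilities are marginal.

For $i\in[n]$, let $Z_{-i}=(Z_1,\dots,Z_{i-1},Z_{i+1},\dots,Z_n)$. A \emph{scheme} is a list of measurable real-valued score functions
\[
s_i(z;Z_{-i}),\qquad i\in[n],
\]
where a large value means that $z$ conforms poorly. The function $s_i$ encodes both the algorithm used for the $i$-th comparison and the part of $Z_{-i}$ on which it is trained. In regression, the residual score is $s_i((x,y);Z_{-i})=|y-\hat\mu_i(x)|$, with $\hat\mu_i$ computed from $Z_{-i}$.

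Following \citet{wang2024}, a nonnegative random variable $P^*$ is a \emph{p*-value} if
\begin{equation}\label{eq:pstar}
\E(a-P^*)_+\le a^2/2\quad\text{for all }a\ge0.
\end{equation}
This property is preserved by convex combinations. Markov's inequality with $a=2t$ gives $\pr(P^*\le t)\le 2t$.

\subsection{Related work}
The first guarantee for cross-conformal prediction is due to \citet{vovk2018}, and uses the fact that twice an average of p-values is a p-value \citep{vovk2020}. \citet{barber2021} introduced the tournament argument, which handles small folds, and showed that the factor of two is asymptotically sharp for the jackknife+. \citet{kim2020} adapted the argument to bagging with a random number of bags. Aggregation over other resampling plans is studied, largely empirically, by \citet{carlsson2014} and \citet{linusson2017}. \citet{barber2023} accommodate order-dependent algorithms by adding a random swap to the procedure. We analyze the unmodified procedure.

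Our starting point is \citet{gasparin2025}. They observe that symmetry of the algorithm constrains the joint law of the fold-wise p-values, which are exchangeable when the folds have equal sizes. They then use this to shrink the prediction set. The present paper asks what remains of such constraints when there are no folds and only partial symmetry. The closest subsequent works are \citet{cheng2026}, where the $i$-th model is trained on $Z_1,\dots,Z_{i-1}$, and \citet{gasparin2026}, on the jackknife+ and its $K$-fold version. Both show that the relevant statistic is a p*-value, and we state our result in the same language.

The proof borrows from several sources. Bounding the probability of an event through a smallest eigenvalue is the idea of Hoffman's bound \citep[see][]{haemers2021}. The identities for sums of transpositions in Lemma~\ref{lem:batch} are those of Jucys--Murphy elements \citep{okounkov1996}. To handle operators that do not commute, we use ideas from quantum information: the swap test \citep{buhrman2001}, random sampling of commuting measurements \citep{bouman2010}, tests for a disjunction of projections \citep{harrow2017,badescu2021}, and binary search with such tests \citep{aaronson2018}. Everything needed from these sources is proved below by finite-dimensional linear algebra.

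\section{(Generalized) Cross-conformal prediction}\label{sec:gen}

\subsection{The prediction set}
Given a scheme, define
\begin{equation}\label{eq:P}
T(y)=\sum_{i=1}^n\ind\big\{s_i((X_{n+1},y);Z_{-i})\le s_i(Z_i;Z_{-i})\big\},\qquad P(y)=\frac{1+T(y)}{n+1},
\end{equation}
and the prediction set
\begin{equation}\label{eq:set}
\hat C_{n,\alpha}(X_{n+1})=\{y\in\mathcal Y:P(y)>\alpha\}.
\end{equation}
Suppose that $[n]$ is divided into $K$ equal folds and that $s_i$ comes from one symmetric algorithm trained outside the fold of $i$. Then \eqref{eq:set} is the set of \citet{vovk2015}. The averaging argument bounds its miscoverage by $2\alpha+O(K/n)$, and needs each model to be shared by many points. For iid data, the tournament argument gives $2\alpha+O(1/K)$, and needs the test point to fit into the same pattern of folds as the training points. Together they give a remainder of order $n^{-1/2}$.

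\begin{remark}\label{rem:interval}
For residual scores, let $S_i=|Y_i-\hat\mu_i(X_i)|$ and $r=\lfloor\alpha(n+1)\rfloor\ge1$. The analogue of the jackknife+ interval runs from the $r$-th smallest of the values $\hat\mu_i(X_{n+1})-S_i$ to the $r$-th largest of the values $\hat\mu_i(X_{n+1})+S_i$. Any $y$ outside it has $T(y)\le r-1$. The interval therefore contains \eqref{eq:set} and inherits its coverage guarantees.
\end{remark}

\subsection{Schemes with $q$ batches}
The following parameter measures how much the models know about the order of the data.

\begin{definition}\label{def:q}
A scheme has \emph{$q$ batches}, where $1\le q\le n$, if for every $i\in[n]$ there is a partition $\B_i$ of $\{i+1,\dots,n\}$ into at most $q$ sets such that $s_i(z;Z_{-i})$ is unchanged when the observations within any set of $\B_i$ are permuted.
\end{definition}

Nothing is required of the dependence of $s_i$ on $Z_1,\dots,Z_{i-1}$. The partitions $\B_i$ for different $i$ need not be related. Every scheme has $n$ batches, but common schemes have far fewer.
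\begin{itemize}
\item \emph{Arbitrary training sets.} Let $s_i$ come from any symmetric algorithm trained on any set $J_i\subseteq[n]\setminus\{i\}$. Then $q=2$: the later indices inside $J_i$ form one batch and those outside form the other. This covers folds of any sizes, folds with a buffer around them, sliding windows, and subsamples of varying size.
\item \emph{Sequential training.} Rolling conformal prediction has $q=1$ for any online algorithm. If each model may also use $k$ later observations, in any manner, then $q\le k+1$.
\item \emph{Training in stages.} Suppose that each model uses $k$ disjoint parts of its data in different roles, and treats each part symmetrically. Then $q\le k+1$. Examples are separate samples for screening, fitting and early stopping, or gradient descent that cycles through $k$ minibatches.
\end{itemize}

\begin{remark}\label{rem:random}
By exchangeability, it suffices that Definition~\ref{def:q} hold after some relabeling of $[n]$. The scheme may also be random, through its training sets or the seeds of its algorithms, provided that it is independent of the data. One simply conditions on it.
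\end{remark}

\section{New guarantees for cross-conformal prediction}\label{sec:new}
Throughout, $C$ is the absolute constant of Proposition~\ref{prop:main} and
\[
\eps=C\,\frac{q+\log^6n}{n}.
\]

\subsection{Coverage of an arbitrary scheme}
We first state the inequality on which the guarantee rests. Let $\mathcal H$ be the space of real functions on the permutations $\sigma$ of $[n+1]$, with $\ip fg$ the average of $fg$. Define operators on $\mathcal H$ by $(t_{kl}f)(\sigma)=f(\sigma\circ(k\ l))$, and let $\tau_i=t_{i,n+1}$. Thus $\tau_i$ exchanges the $i$-th observation with the test point. A \emph{shuffle} of a partition $\B$ is a convex combination of operators $f\mapsto f(\cdot\circ\pi)$ in which each $\pi$ only moves indices within the sets of $\B$.

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ with the following property. For each $i\in[n]$, let $\B_i$ be a partition of $\{i+1,\dots,n\}$ into at most $q$ sets. Then there are shuffles $M_i$ of $\B_i$ such that
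\[
\frac1n\sum_{i=1}^n\ip{v}{\tau_iM_iv}\ge-\eps\|v\|^2\quad\text{for all }v\in\mathcal H.
\]
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Apart from ties, the move $\tau_iM_i$ reverses the $i$-th comparison in \eqref{eq:P}, because the $i$-th model cannot detect the shuffle. The proposition says that no function of the data is appreciably negatively correlated with its value after a random such move. Consequently, an event of probability $\beta$ is preserved by a fraction of the moves that is at least about $\beta$. On that event, $T(Y_{n+1})$ must then average at least about $n\beta/2$.

\begin{theorem}\label{thm:upper}
If the data are exchangeable and the scheme has $q$ batches, then $P(Y_{n+1})+\eps/2$ is a p*-value. In particular, for every $\alpha$,
\[
\pr\big(Y_{n+1}\in\hat C_{n,\alpha}(X_{n+1})\big)\ge1-2\alpha-C\,\frac{q+\log^6n}{n}.
\]
\end{theorem}

This theorem and the remaining results are proved in Appendix~\ref{app:rest}. With $q=2$, it applies to symmetric algorithms on arbitrary training sets. The remainder does not depend on the number of distinct models, on the sizes of their training sets, or on how these sets overlap.

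\subsection{The dependence on the number of batches is optimal}
One might hope that Definition~\ref{def:q} is unnecessary for iid data. Indeed, in any scheme, $Z_i$ and $Z_{n+1}$ are iid given the $i$-th model, so each single comparison is fair. The next result shows that the comparisons can nevertheless fail together.

\begin{theorem}\label{thm:lower}
Let $1\le q\le n$ and $1/(n+1)\le\alpha<1$. There are a distribution of iid data and a scheme with $q$ batches and residual scores such that
\[
\pr\big(Y_{n+1}\notin\hat C_{n,\alpha}(X_{n+1})\big)\ge\frac1{16}\sqrt{\frac{\alpha q}{n}}.
\]
For $q=n$, the right side can be replaced by $1/4$. Both bounds also hold for the interval of Remark~\ref{rem:interval}.
\end{theorem}

Let $\mathcal E(n,q,\alpha)$ be the supremum of the miscoverage of \eqref{eq:set} over sample spaces, iid distributions, and schemes with $q$ batches. The two theorems combine as follows.

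\begin{corollary}\label{cor:sharp}
If $\max\{4096,\log^6n\}\le q\le n$, then
\[
\frac{q}{2048\,n}\le\sup_{\alpha\in(0,1)}\big\{\mathcal E(n,q,\alpha)-2\alpha\big\}\le\frac{2Cq}{n}.
\]
Moreover, $\mathcal E(n,q_n,\alpha)\to2\alpha$ for every $\alpha\in(0,1/2]$ if and only if $q_n/n\to0$. The same statements hold with exchangeable distributions in place of iid ones.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} concerns the worst case, and particular schemes with large $q$ may be valid. The failure does not require different algorithms for different points. For $q=n$ odd, the example is a single order-dependent algorithm run on the rotated lists $(Z_{i+1},\dots,Z_n,Z_1,\dots,Z_{i-1})$.
\end{remark}

\subsection{Exchangeable and randomized variants}
The combination rules of \citet{gwr2025}, which \citet{gasparin2025} apply to folds, can now be applied to whole schemes. For the jackknife+, averaging and randomization were treated by \citet{gasparin2026}. Let $P_1(y),\dots,P_K(y)$ be the statistics \eqref{eq:P} of $K$ schemes, each with $q$ batches in the sense of Remark~\ref{rem:random}. Let $w_1,\dots,w_K$ be fixed nonnegative weights with sum one, and let $U$ be uniform on $(0,1)$ and independent of everything else. Define
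\begin{align*}
\hat C^{\mathrm u}_{n,\alpha}(X_{n+1})&=\Big\{y:\ \sum_{k=1}^Kw_kP_k(y)>\alpha(2-U)\Big\},\\
\hat C^{\mathrm{eu}}_{n,\alpha}(X_{n+1})&=\Big\{y:\ P_1(y)>\alpha(2-U)\ \text{ and }\ \min_{\ell\in[K]}\frac1\ell\sum_{k=1}^\ell P_k(y)>\alpha\Big\}.
\end{align*}

\begin{theorem}\label{thm:variants}
For exchangeable data, $\hat C^{\mathrm u}_{n,\alpha}(X_{n+1})$ has coverage at least $1-2\alpha-\eps$. So does $\hat C^{\mathrm{eu}}_{n,\alpha}(X_{n+1})$ if the $K$ schemes are drawn iid, independently of the data.
\end{theorem}

Setting $U=1$ enlarges both sets, so the guarantee also holds without this randomization. As an example, take any collection of symmetric models fitted on prespecified subsets, such that each point is omitted by at least one model. Replace the $i$-th indicator in \eqref{eq:P} by its average over the models that omit $i$. The resulting statistic is an average over all ways of assigning one such model to each point, so Theorem~\ref{thm:variants} applies with $q=2$.

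\section{Discussion}\label{sec:disc}
Up to a remainder of order $\log^6n/n$, the guarantee $1-2\alpha$ needs neither folds nor any other regular pattern of training sets. What can break it is knowledge of the order of the data, and the cost of $q$ batches is of order $q/n$. Table~\ref{tab} summarizes the comparison with the cited literature.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|c|c|c}
\hline
Scheme & $q$ & Cited guarantee & Coverage shown here\\
\hline
Jackknife+, rolling & $1$ & $\ge1-2\alpha$ & $\ge1-2\alpha-O(\log^6n/n)$\\
$K$ folds & $2$ & $\ge1-2\alpha-O(n^{-1/2})$ & $\ge1-2\alpha-O(\log^6n/n)$\\
Arbitrary training sets & $2$ & none & $\ge1-2\alpha-O(\log^6n/n)$\\
$q\ge\log^6n$ batches & $q$ & none & $\ge1-2\alpha-O(q/n)$, sharp order\\
Unrestricted & $n$ & none & can be $\le3/4$\\
\hline
\end{tabular}
\caption{Marginal coverage of the set \eqref{eq:set}. The jackknife+ and the second and third rows assume symmetric algorithms.}
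\label{tab}
\end{table}

The results have three limitations. First, the constant $C$ from our proof is very large. Theorem~\ref{thm:upper} identifies the order of the remainder, but is not a numerical certificate at moderate $n$, where specialized bounds should be used when they apply. Second, the bounds match only for $q\ge\log^6n$, and we do not know whether a logarithmic term is needed for general schemes. Third, the batches must be chosen independently of the data. The theorem also gives nothing for models that aggregate a large number of fixed overlapping bags, since these can have $q$ close to $n$.

\begin{thebibliography}{99}
\bibitem[Aaronson(2018)]{aaronson2018} Aaronson, S. (2018). Shadow tomography of quantum states. In \emph{ACM Symposium on Theory of Computing}.
\bibitem[B\u{a}descu and O'Donnell(2021)]{badescu2021} B\u{a}descu, C. and O'Donnell, R. (2021). Improved quantum data analysis. In \emph{ACM Symposium on Theory of Computing}.
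\bibitem[Barber et~al.(2021)]{barber2021} Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2021). Predictive inference with the jackknife+. \emph{The Annals of Statistics}, 49(1):486--507.
\bibitem[Barber et~al.(2023)]{barber2023} Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2023). Conformal prediction beyond exchangeability. \emph{The Annals of Statistics}, 51(2):816--845.
\bibitem[Bouman and Fehr(2010)]{bouman2010} Bouman, N.~J. and Fehr, S. (2010). Sampling in a quantum population, and applications. In \emph{CRYPTO}.
\bibitem[Buhrman et~al.(2001)]{buhrman2001} Buhrman, H., Cleve, R., Watrous, J., and de~Wolf, R. (2001). Quantum fingerprinting. \emph{Physical Review Letters}, 87:167902.
\bibitem[Carlsson et~al.(2014)]{carlsson2014} Carlsson, L., Eklund, M., and Norinder, U. (2014). Aggregated conformal prediction. In \emph{AIAI 2014 Workshops}, pages 231--240.
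\bibitem[Cheng et~al.(2026)]{cheng2026} Cheng, C., Liang, R., and Barber, R.~F. (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.
\bibitem[Gasparin(2026)]{gasparin2026} Gasparin, M. (2026). Jackknife+: new insights, extensions and merging. arXiv:2612.13491.
\bibitem[Gasparin and Ramdas(2025)]{gasparin2025} Gasparin, M. and Ramdas, A. (2025). Improving the statistical efficiency of cross-conformal prediction. In \emph{International Conference on Machine Learning}. arXiv:2503.01495.
\bibitem[Gasparin et~al.(2025)]{gwr2025} Gasparin, M., Wang, R., and Ramdas, A. (2025). Combining exchangeable p-values. \emph{Proceedings of the National Academy of Sciences}, 122(11):e2410849122.
\bibitem[Haemers(2021)]{haemers2021} Haemers, W.~H. (2021). Hoffman's ratio bound. \emph{Linear Algebra and its Applications}, 617:215--219.
\bibitem[Harrow et~al.(2017)]{harrow2017} Harrow, A.~W., Lin, C. Y.-Y., and Montanaro, A. (2017). Sequential measurements, disturbance and property testing. In \emph{ACM-SIAM Symposium on Discrete Algorithms}.
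\bibitem[Kim et~al.(2020)]{kim2020} Kim, B., Xu, C., and Barber, R.~F. (2020). Predictive inference is free with the jackknife+-after-bootstrap. \emph{Advances in Neural Information Processing Systems}, 33:4138--4149.
\bibitem[Linusson et~al.(2017)]{linusson2017} Linusson, H., Norinder, U., Bostr\"om, H., Johansson, U., and L\"ofstr\"om, T. (2017). On the calibration of aggregated conformal predictors. \emph{Proceedings of Machine Learning Research}, 60:154--173.
\bibitem[Okounkov and Vershik(1996)]{okounkov1996} Okounkov, A. and Vershik, A. (1996). A new approach to representation theory of symmetric groups. \emph{Selecta Mathematica}, 2:581--605.
\bibitem[Papadopoulos et~al.(2002)]{papadopoulos2002} Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002). Inductive confidence machines for regression. In \emph{European Conference on Machine Learning}, pages 345--356.
\bibitem[Ramdas and Manole(2023)]{ramdas2023} Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
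\bibitem[Vovk(2015)]{vovk2015} Vovk, V. (2015). Cross-conformal predictors. \emph{Annals of Mathematics and Artificial Intelligence}, 74:9--28.
\bibitem[Vovk et~al.(2005)]{vovk2005} Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\bibitem[Vovk et~al.(2018)]{vovk2018} Vovk, V., Nouretdinov, I., Manokhin, V., and Gammerman, A. (2018). Cross-conformal predictive distributions. \emph{Proceedings of Machine Learning Research}, 91:37--51.
\bibitem[Vovk and Wang(2020)]{vovk2020} Vovk, V. and Wang, R. (2020). Combining p-values via averaging. \emph{Biometrika}, 107(4):791--808.
\bibitem[Wang(2024)]{wang2024} Wang, R. (2024). Testing with p*-values: between p-values, mid p-values, and e-values. \emph{Bernoulli}, 30(2):1313--1346.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:main}}\label{app:prop}
Write $d_{kl}=1-t_{kl}$, with $d_{kk}=0$. Then $d_{kl}/2$ is an orthogonal projection. Inequalities between self-adjoint operators are in the positive semidefinite order, and $\ind\{\cdot\}$ applied to commuting self-adjoint operators denotes a joint spectral projection.

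An operator \emph{acts on} $\Gamma\subseteq[n+1]$ if it is a polynomial in the $t_{kl}$ with $k,l\in\Gamma$. We use two facts repeatedly. Operators that act on disjoint sets commute. Any function of a self-adjoint operator acting on $\Gamma$ also acts on $\Gamma$.

The difficulty is that shuffles of different partitions do not commute. We color the indices at random, so that each color supplies its own measurement of the asymmetry of $v$ within the batches of each $\B_i$. Measurements of different colors commute and nearly agree. They let us split $v$ into pieces $v_j$, where $v_j$ is almost annihilated by the shuffles with $i<j$ and has little asymmetry within the batches of $\B_j$. Each batch of $\B_j$ then costs only a constant, plus a multiple of its asymmetry.

\subsection{A random coloring}
Let $L=\lceil\log_2n\rceil$ and $h=4L$. Give each index in $[n]$ an independent color $a\in\{0,1,\dots,L+3\}$, with probabilities $p_0=1/2$ and $p_a=1/(2L+6)$ for $a\ge1$. Let $\Gamma_a$ be the set of indices of color $a$.

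Independently for each $i$ and each $B\in\B_i$, and independently of the colors, choose $\lfloor|B|/2\rfloor$ disjoint pairs in $B$ uniformly at random. Let $\mathcal P_i$ be the set of all pairs chosen for $\B_i$. Define
\[
W_i=\sum_{\{k,l\}\in\mathcal P_i}\frac{d_{kl}}2,\qquad
W_i^a=\sum_{\{k,l\}\in\mathcal P_i,\ k,l\in\Gamma_a}\frac{d_{kl}}2 .
\]
Superscripts on $W$, $F$, $\Pi$, $O$, $J$ and $R$ denote colors. For fixed $i$ these operators commute, because the pairs are disjoint. Also, $W_i^a$ acts on $\Gamma_a$. Put
\[
F_i^a=\exp(-W_i^a/h^2)\quad(a=1,2,3),\qquad F_i=F_i^1+F_i^2+F_i^3,\qquad \Xi=\sum_{i\in\Gamma_0}\tau_iF_i .
\]
Note that $0\le F_i\le3$. Each $F_i^a$ is a product of factors $(1-\gamma)+\gamma t_{kl}$ with $\gamma=(1-e^{-1/h^2})/2$. Hence $M_i:=\E F_i^1$ is a shuffle of $\B_i$. In this appendix, $\E$ refers to the colors and the pairs. Since the color of $i$ is independent of $F_i$,
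\[
\E\,\Xi=\frac32\sum_{i=1}^n\tau_iM_i .
\]
Fix a nonrandom unit vector $v\in\mathcal H$. It suffices to prove that, for an absolute constant $C'$,
\begin{equation}\label{eq:goal}
\E\ip v{\Xi v}\ge-C'(q+L^6).
\end{equation}

Define
\[
G_i=\ind\Big\{\big|\sqrt{W_i^a}-p_a\sqrt{W_i}\big|\le h\text{ for all }a\Big\},\qquad \delta=\max_i\|(1-G_i)v\| .
\]
On the range of $G_i$ we have, for all colors $a,b\ge1$,
\begin{equation}\label{eq:agree}
\sqrt{W_i^b}\le\sqrt{W_i^a}+2h,\qquad \sqrt{W_i^0}\le h+(L+3)\big(\sqrt{W_i^a}+h\big).
\end{equation}
Consequently, if $\Lambda$ is a joint spectral projection of $(W_i^a)_a$ for a set of values that all violate \eqref{eq:agree}, then $\|\Lambda v\|\le\delta$.

\begin{lemma}\label{lem:sample}
It holds that $\E\delta^2\le n^{-3L-12}$.
\end{lemma}
\begin{proof}
Fix $i$ and condition on $\mathcal P_i$. Decompose $v$ along the joint eigenspaces of the projections $d_{kl}/2$, $\{k,l\}\in\mathcal P_i$. This decomposition does not depend on the colors. On an eigenspace where $W_i=w$, the operator $W_i^a$ is a scalar with law $\mathrm{Bin}(w,p_a^2)$.

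For a binomial variable with mean $\lambda>0$, Chernoff's inequality bounds either tail beyond $x$ by $\exp\{-(x\log(x/\lambda)-x+\lambda)\}$. Since $\log u\le u-1$, we have $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. Each eigenspace therefore lies outside the range of $G_i$ with probability at most $2(L+4)e^{-h^2}$.

Summing over eigenspaces and over $i$ gives $\E\delta^2\le2n(L+4)e^{-16L^2}$. Finally, $n^{3L+13}\le2^{16L^2}$ and $2(L+4)(2/e)^{16L^2}\le1$.
\end{proof}

\subsection{A binary search}
Let $\kappa=h^2\{1+(L+3)(3L+7)\}^2$, which is $O(L^6)$.

\begin{lemma}\label{lem:search}
There are mutually orthogonal projections $\Psi_1,\dots,\Psi_n$ with sum $1$, which act on $\Gamma_4\cup\dots\cup\Gamma_{L+3}$ and are determined by the operators $W_i^r$ with $r\ge4$, such that the vectors $v_j=\Psi_jv$ satisfy
\begin{gather}
\|F_iv_j\|\le3\big(\|v_j\|/n+n^{-6}+\delta\big)\quad\text{for all }i<j,\label{eq:early}\\
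\sum_{j=1}^n\ip{v_j}{W_j^0v_j}\le\kappa+2+2n^{3L+12}\delta^2.\label{eq:late}
\end{gather}
\end{lemma}
\begin{proof}
For $4\le r\le L+3$ and $S\subseteq[n]$, put $\eta_r=n^{-3r}$ and
\[
\Pi_i^r=\ind\big\{\sqrt{W_i^r}\le h(L+2r)\big\},\qquad O_S^r=\ind\Big\{\sum_{i\in S}\Pi_i^r\ge\eta_r\Big\}.
\]
Both act on $\Gamma_r$. By definition, $\eta_rO_S^r\le\sum_{i\in S}\Pi_i^r$, so
\begin{equation}\label{eq:yes}
\|O_S^rx\|^2\le\eta_r^{-1}\sum_{i\in S}\|\Pi_i^rx\|^2\quad\text{for all }x\in\mathcal H.
\end{equation}
For $i\in S$ we also have $(1-O_S^r)\Pi_i^r(1-O_S^r)\le\eta_r$, that is, $\|(1-O_S^r)\Pi_i^r\|\le\sqrt{\eta_r}$. Hence, for any projection $\Lambda$,
\begin{equation}\label{eq:no}
\|(1-O_S^r)\Lambda v\|\le\sqrt{\eta_r}+\|(1-\Pi_i^r)\Lambda v\|\quad\text{for }i\in S.
\end{equation}

Form a binary tree by repeatedly halving the interval $[n]$ until singletons remain. Its depth is at most $L$, and we label the successive rounds of halving by $r=4,5,\dots$. When an interval is halved in round $r$ and its left half is $S$, attach $O_S^r$ to the left branch and $1-O_S^r$ to the right branch. Let $\Psi_j$ be the product of the projections on the path to the leaf $j$. The factors have different colors, so they commute. Two distinct paths carry complementary projections where they separate. Thus the $\Psi_j$ are mutually orthogonal projections with sum $1$.

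\emph{Proof of \eqref{eq:early}.} If $i<j$, then $\Psi_j$ has a factor $1-O_S^r$ with $i\in S$. Fix $a\in\{1,2,3\}$ and let $\Lambda=\ind\{\sqrt{W_i^a}\le hL\}$, which commutes with $\Psi_j$. Off the range of $\Lambda$ we have $F_i^a\le e^{-L^2}\le1/n$. Therefore
\[
\|F_i^av_j\|\le\|v_j\|/n+\|(1-O_S^r)\Lambda v\|\le\|v_j\|/n+n^{-6}+\delta,
\]
by \eqref{eq:no} and \eqref{eq:agree}. Sum over $a$.

\emph{Proof of \eqref{eq:late}.} We have $W_n^0=0$. For $j<n$, the path to $j$ has a last left branch, which carries some $O_S^r$. Let $\Phi$ be the product of the later factors. These have the form $1-O_{S'}^{r'}$ with $r'>r$, and their sets $S'$ cover $S\setminus\{j\}$. Let $\Lambda_j=\ind\{W_j^0>\kappa\}$, which acts on $\Gamma_0$. By \eqref{eq:yes},
\[
\|\Lambda_jv_j\|^2\le\|O_S^r\Phi\Lambda_jv\|^2\le\eta_r^{-1}\sum_{i\in S}\|\Pi_i^r\Phi\Lambda_jv\|^2 .
\]
In each summand, the projections have different colors and commute. For $i=j$, the norm is at most $\|\Pi_j^r\Lambda_jv\|\le\delta$, by the second part of \eqref{eq:agree} and the choice of $\kappa$. For $i\in S'$, it is at most $\|(1-O_{S'}^{r'})\Pi_i^rv\|\le\sqrt{\eta_{r'}}+\delta$, by \eqref{eq:no} and the first part of \eqref{eq:agree}. Since $\eta_{r'}\le n^{-3}\eta_r$ and $\eta_r\ge n^{-3L-9}$,
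\[
\|\Lambda_jv_j\|^2\le2n^{-2}+2n^{3L+10}\delta^2.
\]
Now use $W_j^0\le\kappa+n\Lambda_j$ and $\sum_j\|v_j\|^2=1$.
\end{proof}

\subsection{The contribution of one batch}
For nonempty $B\subseteq[n]$, let $N_B=|B|^{-1}\sum_{k<l,\ k,l\in B}d_{kl}$, and let $N_\emptyset=0$. Put $C_1=42+54e^8$.

\begin{lemma}\label{lem:batch}
For every nonempty $B\subseteq\Gamma_0$ and every $j\in[n]$,
\[
\sum_{i\in B}\ip{v_j}{\tau_iF_iv_j}\ge-C_1\ip{v_j}{(1+N_B)v_j}-n^2\delta .
\]
\end{lemma}
\begin{proof}
Write $m=|B|$ and $N=N_B$, and for $i\in B$ set
\[
\bar\tau=\frac1m\sum_{l\in B}\tau_l,\qquad D_i=\frac1m\sum_{l\in B}d_{il}.
\]
Then $0\le D_i\le2$ and $\sum_{i\in B}D_i=2N$. Both $\bar\tau$ and $N$ commute with every $t_{kl}$ with $k,l\in B$, and hence with $D_i$.

\emph{Step 1: an inequality for $\tau_i$.} For $k\ne l$ we have $\tau_k\tau_l=t_{kl}\tau_k$, and $\tau_k+\tau_l$ commutes with $d_{kl}$. Hence
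\[
\bar\tau-\bar\tau^2=\frac1{m^2}\sum_{k<l,\ k,l\in B}d_{kl}(\tau_k+\tau_l)+\frac{\bar\tau-1}m\ge-\frac{2N+2}m .
\]
Next, average the identity $\tau_l=(1-d_{il})\tau_i(1-d_{il})$ over $l\in B$. Since $d_{il}\tau_id_{il}\le2d_{il}$, we get
\[
\tau_i\ge\bar\tau+\tau_iD_i+D_i\tau_i-2D_i .
\]
Finally, $\tau_i\tau_l=t_{il}\tau_i$ for $l\ne i$ gives $\tau_i(1-\bar\tau)=D_i\tau_i-(1-\tau_i)/m$. Multiplying on the right by $D_i$,
\[
\tau_iD_i=\tau_iD_i\bar\tau+D_i\tau_iD_i-(1-\tau_i)D_i/m .
\]
Here $D_i\tau_iD_i\ge-D_i^2\ge-2D_i$, and the last term has norm at most $4/m$. The three displays together yield
\[
\tau_i\ge\bar\tau^2+\tau_iD_i\bar\tau+\bar\tau D_i\tau_i-6D_i-\frac{2N+10}m .
\]

All these operators act on $\Gamma_0\cup\{n+1\}$, so they commute with $F_i$. We may therefore multiply the inequality by $F_i$ and sum over $i\in B$. With
\[
x=\bar\tau v_j,\qquad y=\sum_{i\in B}\ip x{F_ix},\qquad A_i=(1+N)^{-1/2}\tau_iD_i,
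\]
and using $0\le F_i\le3$, we obtain
\begin{equation}\label{eq:cross}
\sum_{i\in B}\ip{v_j}{\tau_iF_iv_j}\ge y+2\Big\langle(1+N)^{1/2}v_j,\sum_{i\in B}F_iA_ix\Big\rangle-42\ip{v_j}{(1+N)v_j}.
\end{equation}

\emph{Step 2: the size of the $A_i$.} The operator $N-D_i$ commutes with $\tau_i$, so $\tau_i(1+N)\tau_i\le3+N\le3(1+N)$. Conjugating by $\tau_i$ and inverting gives $\tau_i(1+N)^{-1}\tau_i\le3(1+N)^{-1}$. Thus
\begin{equation}\label{eq:A}
\sum_{i\in B}A_i^*A_i\le3(1+N)^{-1}\sum_{i\in B}D_i^2\le12 .
\end{equation}
In particular, $\|A_i\|\le4$.

\emph{Step 3: the middle term of \eqref{eq:cross}.} Let $\xi=\sum_{i\in B}F_i^1A_ix$. For $a\in\{2,3\}$, put
\[
J_i^a=\ind\big\{F_i^1\le e^4\sqrt{F_i^a}\big\},\qquad R_i^a=J_i^aF_i^1(F_i^a)^{-1/2},\qquad \xi_a=\sum_{i\in B}R_i^a\sqrt{F_i^a}\,A_ix .
\]
The operators $J_i^a$ and $R_i^a$ act on $\Gamma_1\cup\Gamma_a$, and $\|R_i^a\|\le e^4$.

On the range of $G_i$, \eqref{eq:agree} gives $W_i^a\le2W_i^1+8h^2$, which is the condition defining $J_i^a$. So $\|(1-J_i^a)v\|\le\delta$. Since $J_i^a$ commutes with $A_i$, $\bar\tau$ and $\Psi_j$, it follows that $\|\xi-\xi_a\|\le4n\delta$. Also $\|\xi\|,\|\xi_a\|\le4n$. Hence
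\[
\|\xi\|^2\le\ip{\xi_2}{\xi_3}+32n^2\delta .
\]

In the $(i,l)$ term of $\ip{\xi_2}{\xi_3}$, each of $\sqrt{F_i^2}$ and $\sqrt{F_l^3}$ commutes with all the other operators present. We can therefore move each to the opposite side of the inner product:
\[
\ip{\xi_2}{\xi_3}=\sum_{i,l\in B}\Big\langle R_i^2A_i\sqrt{F_l^3}\,x,\ R_l^3A_l\sqrt{F_i^2}\,x\Big\rangle
\le\frac{e^8}2\sum_{i,l\in B}\Big(\big\|A_i\sqrt{F_l^3}\,x\big\|^2+\big\|A_l\sqrt{F_i^2}\,x\big\|^2\Big).
\]
By \eqref{eq:A}, the right side is at most $6e^8y$. The same argument applies with the colors $1,2,3$ permuted, so
\[
\Big\|\sum_{i\in B}F_iA_ix\Big\|^2\le9(6e^8y+32n^2\delta)\le54e^8(y+n^2\delta).
\]
The middle term of \eqref{eq:cross} is thus at least $-y-n^2\delta-54e^8\ip{v_j}{(1+N)v_j}$, which proves the lemma.
\end{proof}

\subsection{Conclusion of the proof}
The operator $\Xi$ acts on $\Gamma_0\cup\dots\cup\Gamma_3\cup\{n+1\}$, so it commutes with every $\Psi_j$. Hence $\ip v{\Xi v}=\sum_j\ip{v_j}{\Xi v_j}$.

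For each $j$, split the sum defining $\Xi$ at $j$. By \eqref{eq:early}, the terms with $i<j$, summed over all $j$, total at most $6+3n^2\delta$ in absolute value. The indices $i\ge j$ in $\Gamma_0$ are partitioned by $\{j\}\cap\Gamma_0$ and the sets $B\cap\Gamma_0$, $B\in\B_j$. At most $\min\{q+1,n\}$ of these sets are nonempty. Applying Lemma~\ref{lem:batch} to each of them gives
\begin{equation}\label{eq:almost}
\ip v{\Xi v}\ge-6-4n^4\delta-C_1(q+1)-C_1\sum_{j=1}^n\ip{v_j}{\mathcal N_jv_j},\qquad \mathcal N_j:=\sum_{B\in\B_j}N_{B\cap\Gamma_0}.
\end{equation}

It remains to compare $\mathcal N_j$ with $W_j^0$. Fix $j$. For $B\in\B_j$, let $k_B$ be the number of pairs of $\mathcal P_j$ contained in $B\cap\Gamma_0$. Let $V_B$ be the average of $d_{kl}/2$ over all pairs in $B\cap\Gamma_0$, with $V_B=0$ if there are none. Then $0\le V_B\le1$ and
\[
N_{B\cap\Gamma_0}\le|B|\,V_B\le16k_BV_B+(|B|-16k_B)_+ .
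\]

Condition on the colors, on all $\mathcal P_i$ with $i\ne j$, on the pairs of $\mathcal P_j$ that are disjoint from $\Gamma_0$, and on the numbers $k_B$. This fixes $v_j$. The conditional law of $\mathcal P_j$ is still invariant under permutations of each $B\cap\Gamma_0$. So the conditional mean of $W_j^0$ is $\sum_Bk_BV_B$. Writing $\Delta_j=\sum_{B\in\B_j}(|B|-16k_B)_+$, we get from \eqref{eq:late} and Lemma~\ref{lem:sample} that
\begin{equation}\label{eq:N}
\E\sum_j\ip{v_j}{\mathcal N_jv_j}\le16\,\E\sum_j\ip{v_j}{W_j^0v_j}+\E\max_j\Delta_j\le16(\kappa+4)+\E\max_j\Delta_j .
\end{equation}

For fixed $j$, the $k_B$ are independent with laws $\mathrm{Bin}(\lfloor|B|/2\rfloor,1/4)$. Since $e^{1/8}\{3/4+1/(4e)\}<1$, we have $\E\exp\{(|B|-16k_B)_+/16\}\le1+e^{1/16}\le3$. Therefore $\E e^{\Delta_j/16}\le3^q$, and Jensen's inequality gives
\[
\E\max_j\Delta_j\le16(\log n+q\log3).
\]
Finally, $n^4\,\E\delta\le1$ by Lemma~\ref{lem:sample}. Taking expectations in \eqref{eq:almost} and using \eqref{eq:N} proves \eqref{eq:goal}. \qed

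\section{Proofs of the remaining results}\label{app:rest}
Write $T=T(Y_{n+1})$ and $P=P(Y_{n+1})$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Permuting the data by an independent uniform permutation $\sigma$ does not change their law. So it suffices to treat the case $Z_k=z_{\sigma(k)}$, with $z_1,\dots,z_{n+1}$ fixed. Functions of the data are then elements of $\mathcal H$.

Let $\chi_i\in\mathcal H$ be the $i$-th indicator in $T$, and let $g$ be the indicator of any event, with probability $\beta$. Let $\pi$ be the operator of a permutation within the sets of $\B_i$. The operator $\tau_i\pi$ exchanges $Z_i$ and $Z_{n+1}$ and leaves the function $s_i(\cdot\,;Z_{-i})$ unchanged. Hence $\chi_i+\tau_i\pi\chi_i\ge1$. Since $\tau_i\pi$ preserves inner products,
\[
2\ip g{\chi_i}=\ip g{\chi_i}+\ip{\tau_i\pi g}{\tau_i\pi\chi_i}\ge\ip{g\cdot\tau_i\pi g}{\chi_i+\tau_i\pi\chi_i}\ge\ip g{\tau_i\pi g}.
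\]
By averaging, we may replace $\pi$ with the shuffle $M_i$ of Proposition~\ref{prop:main}. Both $\tau_iM_i$ and its adjoint fix the constant functions. Using $P\ge T/n$ and $\|g-\beta\|^2\le\beta$, we find
\[
2\E[gP]\ge\frac1n\sum_{i=1}^n\ip g{\tau_iM_ig}=\beta^2+\frac1n\sum_{i=1}^n\ip{g-\beta}{\tau_iM_i(g-\beta)}\ge\beta^2-\eps\beta .
\]
Thus $P^*=P+\eps/2$ satisfies $\E[gP^*]\ge\beta^2/2$. Taking $g=\ind\{P^*<a\}$ gives
\[
\E(a-P^*)_+\le a\beta-\beta^2/2\le a^2/2,
\]
which is \eqref{eq:pstar}. Finally, $\pr(P\le\alpha)=\pr(P^*\le\alpha+\eps/2)\le2\alpha+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The data.} Let $Y=0$ and $X=(m,u,g)$, with independent components $m\sim\mathrm{Bernoulli}(\rho)$, $u\sim\mathrm{Unif}(0,1)$ and $g\sim\mathcal N(0,I_{n+1})$. Call a point \emph{marked} if $m=1$. Divide $[n]$ into $q$ consecutive groups of size at most $\lceil n/q\rceil$. List the marked training points by group, and within each group by increasing $u$.

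\emph{The models.} Fix $i$. Suppose that $Z_{-i}$ contains $k$ marked points, of which $b$ lie in groups before that of $i$. Let $g_{(1)},\dots,g_{(k)}$ be their Gaussian components, in the listed order. Truncating all vectors to their first $k+2$ coordinates, define
\[
\omega_i(g,g')=\det\big(g,g_{(1)},\dots,g_{(b)},g',g_{(b+1)},\dots,g_{(k)}\big).
\]
Almost surely, this is an alternating bilinear form on the two-dimensional quotient by the span of the $g_{(l)}$, and $\omega_i(e_1,e_2)\ne0$ for the first two coordinate vectors. Identify this quotient with $\mathbb C$ through
\[
\phi_i(g)=\frac{\omega_i(g,e_2)}{\omega_i(e_1,e_2)}+\sqrt{-1}\;\omega_i(e_1,g).
\]
Then $\omega_i(g,g')=\operatorname{Im}\{\overline{\phi_i(g)}\,\phi_i(g')\}$, since both sides are alternating forms on the quotient and agree at $(e_1,e_2)$. With $\arg$ taking values in $(-\pi,\pi]$, set
\[
\hat\mu_i(m,u,g)=m\,\{2\pi-\arg\phi_i(g)\}.
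\]
Set this to zero in the null cases where it is undefined, including ties among the $u$'s. The model is unchanged by permutations of $Z_{-i}$ within groups, so the scheme has $q$ batches. The residual score of a point equals its fitted value, which is almost surely zero for unmarked points and at least $\pi$ for marked ones.

\emph{The comparisons.} Condition on all the $m$'s and $u$'s, and suppose that the test point is marked. Unmarked training points then contribute nothing to $T$. If no training point is marked, then $T=0$. Otherwise let $g_{(1)},\dots,g_{(\ell)}$ now list all the marked training points, and truncate to $\ell+1$ coordinates. Consider the event
\[
\det(e_1,g_{(1)},\dots,g_{(\ell)})>0\quad\text{and}\quad\det(g_{n+1},g_{(1)},\dots,g_{(\ell)})>0 .
\]
It has conditional probability $1/4$, as one sees by changing the signs of $g_{(1)}$ and $g_{n+1}$.

Suppose that this event occurs and that $i$ is the only marked point in its group. The two determinants are then $\omega_i(e_1,g_i)$ and $\omega_i(g_{n+1},g_i)$. Let $\theta=\arg\phi_i(g_i)$ and $\theta'=\arg\phi_i(g_{n+1})$. The first inequality says that $\theta\in(0,\pi)$, so $\theta-\theta'\in(-\pi,2\pi)$. The second says that $\sin(\theta-\theta')>0$. Hence $\theta'<\theta$, the test point has the larger score, and $i$ contributes nothing to $T$.

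On this event, $T$ is therefore at most the number $T'$ of marked training points that share their group with another marked point. With $r=\lfloor\alpha(n+1)\rfloor$, miscoverage is the event $T\le r-1$. Thus
\[
\pr\big(Y_{n+1}\notin\hat C_{n,\alpha}(X_{n+1})\big)\ge\frac\rho4\,\pr(T'<r).
\]
If $q=n$, then $T'=0$, and $\rho=1$ gives the bound $1/4$. In general, $\E T'\le n\rho^2(\lceil n/q\rceil-1)\le n^2\rho^2/q$. Choose $\rho^2=qr/(2n^2)\le1/2$. Then $\pr(T'<r)\ge1/2$ by Markov's inequality. Since $r\ge\alpha n/2$, the miscoverage is at least $\rho/8\ge\sqrt{\alpha q/n}/16$.

Finally, $S_i=\hat\mu_i(X_i)$ in this example. So $T\le r-1$ makes the lower endpoint in Remark~\ref{rem:interval} positive, and the interval also misses $Y_{n+1}=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $\alpha=q/(4096n)$, which gives miscoverage at least $q/(1024n)$.

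If $q_n/n\to0$, Theorem~\ref{thm:upper} gives $\limsup_n\mathcal E(n,q_n,\alpha)\le2\alpha$. For $\alpha\in[1/(n+1),1/2]$, \citet[Theorem 2]{barber2021} give an iid distribution and a symmetric algorithm for which the jackknife+ interval has miscoverage at least $2\alpha-6\sqrt{\log n/n}$. That scheme has one batch, so Remark~\ref{rem:interval} shows that the limit is $2\alpha$.

Conversely, suppose that $q_n/n\ge\gamma>0$ along a subsequence. For $\alpha<\gamma/1024$, Theorem~\ref{thm:lower} eventually gives $\mathcal E(n,q_n,\alpha)\ge\sqrt{\alpha\gamma}/16>2\alpha$ along it.

The upper bounds hold for all exchangeable data, and the examples are iid, which proves the last sentence of the corollary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
Let $t=\alpha+\eps/2$ and $f(p)=(2t-p-\eps/2)_+/t$. By Theorem~\ref{thm:upper}, the variables $E_k=f(P_k(Y_{n+1}))$ have mean at most $2t$. The function $f$ is convex, and $p\le\alpha(2-u)$ implies $f(p)\ge u$ for all $u\in[0,1]$.

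Miscoverage of $\hat C^{\mathrm u}_{n,\alpha}$ therefore implies $\sum_kw_kE_k\ge U$, which has probability at most $2t$.

Miscoverage of $\hat C^{\mathrm{eu}}_{n,\alpha}$ implies that $E_1\ge U$ or $\max_\ell\ell^{-1}\sum_{k\le\ell}E_k\ge1$. The $E_k$ are conditionally iid given the data, and hence exchangeable. For nonnegative exchangeable variables and an independent uniform $U$, the exchangeable and randomized Markov inequality of \citet{ramdas2023} bounds the probability of this event by $\E E_1$. This is at most $2t=2\alpha+\eps$.
\end{proof}

\end{document}
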